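\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newcommand{\Vb}{\mathcal{V}^{bank}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{How Much Composition Characterizes the Proportional Division Value?\\ Sharp Thresholds and a Cantor--Talmud Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Self-duality and a composition axiom characterize proportional division in bankruptcy problems, and Funaki, Koriyama, Nakada, and Tamura have obtained a counterpart for bankruptcy-type TU-games. We determine at which reference worths composition has to be imposed. We consider self-dual solutions that are feasible, that is, efficient with payoffs between zero and the stand-alone worths. Composition is required only when the ratio of residual to original total stand-alone worth lies in a given set $\Theta\subseteq(0,1)$. The proportional division value is then characterized if and only if $\Theta$ contains a number at least $1/2$. Under continuity in the grand coalition worth, the criterion is $\sup\Theta\ge1/2$. Under continuity in all worths, composition up suffices unless all members of $\Theta$ are integer powers of one number below $1/2$, whereas for composition down with at least three players the criterion remains $\sup\Theta\ge1/2$. The main counterexample is a continuous, consistent, and anonymous rule that applies the Talmud rule in each gap of a Cantor set. For solutions that are monotonic in the grand coalition worth, we also compute the exact worst-case distance from proportional division.
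\end{abstract}

\section{Introduction}

The proportional division value splits the worth of the grand coalition in the ratio of the stand-alone worths. One of its oldest justifications comes from bankruptcy problems, where it is the only self-dual rule that satisfies a composition axiom \citep{young1988}. \citet[Theorem~3]{fknt} carry this result over to a bankruptcy-type domain of TU-games, with \emph{reverse grand-coalition normalization} in the role of self-duality.

In this paper, we ask how far the composition axiom in these results can be weakened. The axiom says that payoffs are unaffected if a reference worth is divided first and a residual game is solved afterwards, and it says so for every reference worth. Yet the proof of \citet{fknt} uses only one, namely half of the total stand-alone worth. This is the one interior point at which self-duality dictates the payoffs, and their induction starts from that fact. At any other reference worth, the first-stage payoffs, and hence the residual game, are unknown. We measure a reference worth by its \emph{ratio}: the total stand-alone worth of the residual game divided by that of the original game. In the main text, solutions are self-dual and \emph{feasible}, meaning that they are efficient and give each player between zero and the player's stand-alone worth.\footnote{Feasibility is part of the definition of a bankruptcy rule. \citet{fknt} do not assume it, and waive composition when the residual game leaves the domain. Appendix~\ref{app:feas} shows that, with this waiver, all ratios other than $1/2$ can be evaded for a trivial reason when there are at least three players.}

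We proceed in three steps. First, we show that one reference worth per game is enough if its ratio lies in $[1/2,1)$ (Theorem~\ref{thm:single}). The ratio, and the choice between composition up and down, may vary arbitrarily across games, and no continuity is needed. For instance, it suffices that paying out one percent of the total claim in advance never affects the final awards. For bankruptcy rules, this strengthens Young's theorem.

Second, we fix a nonempty set $\Theta\subseteq(0,1)$ of ratios and decide whether composition at these ratios characterizes the proportional division value. Call $\Theta$ \emph{lacunary} if $\Theta\subseteq\{\rho,\rho^2,\rho^3,\dots\}$ for some $\rho\in(0,1/2)$. Theorems~\ref{thm:threshold} and~\ref{thm:cont} give the following necessary and sufficient conditions for feasible self-dual solutions.
\begin{center}
\begin{tabular}{lll}
\hline
Further assumption & Composition up & Composition down\\
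\hline
None & $\Theta\cap[1/2,1)\neq\emptyset$ & $\Theta\cap[1/2,1)\neq\emptyset$\\
Continuity in the grand coalition worth & $\sup\Theta\ge1/2$ & $\sup\Theta\ge1/2$\\
Continuity in all worths, at least three players & $\Theta$ not lacunary & $\sup\Theta\ge1/2$\\
Continuous bankruptcy rule & $\Theta$ not lacunary & $\Theta$ not lacunary\\
\hline
\end{tabular}
\end{center}
Thus, for continuous bankruptcy rules, $\{1/4,1/8\}$ suffices, and so does $\{1/100,1/101\}$, while the infinite set $\{1/3,1/9,1/27,\dots\}$ does not. The obstruction is a new rule, which is proportional on a Cantor set of endowments and applies the Talmud rule in the gaps (Theorem~\ref{thm:cantor}). It is continuous, monotonic in the endowment, anonymous, homogeneous, order preserving, and consistent. Hence a lacunary set remains insufficient even if all these axioms are added.

Third, we quantify the failure below the threshold. If payoffs are monotonic in the grand coalition worth and composition holds at a ratio $\theta\in[1/4,1/2]$, then each payoff is within $\theta(1-2\theta)$ times the total stand-alone worth of its proportional level. The bound is attained even when composition holds at every ratio up to $\theta$ (Theorem~\ref{thm:distance}).

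The closest earlier results are those of \citet{young1988}, \citet{thomson2016}, who gives another proof of Young's characterization, and \citet{fknt}. The idea of reflecting the payoff path repeatedly, which settles the ratio $1/2$, belongs to this line of work. Composition without self-duality is studied by \citet{moulin2000}, \citet{chambers2006}, and \citet{cmt2017}. Recently, \citet{schlegel2026} has classified the bilaterally consistent rules that satisfy both composition axioms. All these papers impose composition at every admissible reference worth. We know of no earlier result on restricted sets of reference worths, apart from the case $1/2$ implicit in the proofs just mentioned.

Our method is also related to combinatorics on words. The increments of a self-dual payoff path read the same in both directions, and composition passes this symmetry on to initial segments. The path is therefore a continuous analogue of a word with many palindromic prefixes. \citet{fischler2006} studies words in which the lengths of such prefixes at most roughly double, and our Claim~\ref{cl:reflect} is the analogue of a special case of his Lemma~5.2. Such words need not be periodic, as the Fibonacci word shows. In our setting the lengths decrease, and a maximum principle forces the path to be linear.

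Section~\ref{sec:model} sets up the model. Section~\ref{sec:single} treats a single reference worth, Section~\ref{sec:sets} treats prescribed sets of ratios, and Section~\ref{sec:distance} computes the worst-case distance. Section~\ref{sec:conclusion} concludes. The appendices discuss solutions that are not feasible and the general domain of TU-games.

\section{The Model}\label{sec:model}

We largely follow the notation of \citet{fknt}. Fix $N=\{1,\dots,n\}$ with $n\ge2$. A TU-game is a function $v:2^N\to\R$ with $v(\emptyset)=0$. For $x\in\R^N$, write $x(S)=\sum_{k\in S}x_k$, and let $e_i$ be the $i$th unit vector. Let $c(v)=(v(i))_{i\in N}$ be the vector of stand-alone worths and $\sigma(v)=\sum_{k\in N}v(k)$ their total. We write $c$ and $\sigma$ when the game is clear. The game $v^E$ agrees with $v$ except that $v^E(N)=E$. Outside Appendix~\ref{app:general}, the domain is
\[
\Vb=\{v:\ c(v)\ge0,\ \sigma(v)>0,\ 0\le v(N)\le\sigma(v)\}.
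\]
A solution is a map $\varphi:\Vb\to\R^N$. The \emph{proportional division value} is $P(v)=\frac{v(N)}{\sigma(v)}c(v)$. The \emph{path} of $v$ under $\varphi$ is
\[
f_v(E)=\varphi(v^E),\qquad E\in[0,\sigma(v)].
\]

\noindent\textbf{Feasibility}: For each $v$, $\ \sum_{k\in N}\varphi_k(v)=v(N)$ and $0\le\varphi(v)\le c(v)$.

\medskip
Under feasibility, $f_v(0)=0$, $f_v(\sigma)=c$, and each coordinate of $f_v(E)$ lies in $[0,E]$. Hence $\varphi=P$ if and only if every path is linear. A \emph{bankruptcy rule} is a feasible solution that depends only on the claims $c=c(v)$ and the endowment $E=v(N)$; we then write $\varphi(c,E)$. When $n=2$, every feasible solution is a bankruptcy rule.

\medskip
\noindent\textbf{Reverse Grand-Coalition Normalization}: For each $v$ and each $E\in[0,\sigma]$, $\ f_v(\sigma-E)=c-f_v(E)$.

\medskip
For brevity, a solution with this property is called \emph{self-dual}. We use three regularity axioms.

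\medskip
\noindent\textbf{Grand-Coalition Continuity}: Every path is continuous.

\smallskip
\noindent\textbf{Continuity}: $\varphi$ is jointly continuous in the worths of all coalitions.

\smallskip
\noindent\textbf{Grand-Coalition Monotonicity}: Every coordinate of every path is nondecreasing.

\medskip
The residual games of \citet{fknt} are given by
\[
U(x,v)(S)=v(S)-x(S),\qquad
D(x,v)(S)=\begin{cases}x(S)&\text{if }S\ne N,\\ v(N)&\text{if }S=N.\end{cases}
\]
We split their composition axioms into one requirement for each game and each ratio. Let $\varphi$ be feasible, $v\in\Vb$, and $\theta\in(0,1)$.

\medskip
\noindent\textbf{Composition Up at $(v,\theta)$}: With $\alpha=(1-\theta)\sigma(v)$, for each $E\in[\alpha,\sigma(v)]$,
\[
\varphi(v^E)=\varphi(v^\alpha)+\varphi\big(U(\varphi(v^\alpha),v^E)\big).
\]

\noindent\textbf{Composition Down at $(v,\theta)$}: With $\alpha=\theta\sigma(v)$, for each $E\in[0,\alpha]$,
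\[
\varphi(v^E)=\varphi\big(D(\varphi(v^\alpha),v^E)\big).
\]

In both cases, feasibility ensures that the residual game lies in $\Vb$ and has total stand-alone worth $\theta\sigma(v)$. For a nonempty $\Theta\subseteq(0,1)$, \emph{$\Theta$-composition up} requires composition up at $(v,\theta)$ for all $v\in\Vb$ and $\theta\in\Theta$, and \emph{$\Theta$-composition down} is defined likewise. The value $P$ satisfies every axiom in this section, so only uniqueness is at issue below.

\section{Composition at a Single Reference Worth}\label{sec:single}

Our first result asks for only one reference worth in each game.

\begin{theorem}\label{thm:single}
Let $\varphi$ be a feasible self-dual solution on $\Vb$. The following are equivalent.
\begin{enumerate}\itemsep0pt
\item[(i)] $\varphi=P$.
\item[(ii)] For each $v\in\Vb$, there is $\theta\in[1/2,1)$ such that composition up or composition down holds at $(v,\theta)$.
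\end{enumerate}
\end{theorem}

The proof has two parts. Lemma~\ref{lem:reduce} turns composition into symmetries of a single path, and Lemma~\ref{lem:rigid} shows that these symmetries force linearity. Call $\ell$ a \emph{symmetry length} of a function $f$ if
\[
f(t)+f(\ell-t)=f(\ell)\qquad\text{for each }t\in[0,\ell].
\]
The \emph{$\theta$-residual} of $v$ is the residual game with grand coalition worth zero. It is $U(\varphi(v^\alpha),v^\alpha)$ for composition up and $D(\varphi(v^\alpha),v^0)$ for composition down, with $\alpha$ as in the respective axiom.

\begin{lemma}\label{lem:reduce}
Let $\varphi$ be feasible and self-dual.
\begin{enumerate}\itemsep0pt
\item[(a)] For either composition axiom, the $\theta$-residual $w$ of $v$ has $c(w)=f_v(\theta\sigma(v))$, and the axiom holds at $(v,\theta)$ if and only if $f_w=f_v$ on $[0,\theta\sigma(v)]$.
\item[(b)] Let $v_0=v$. Suppose that, for each $j<k$, one of the axioms holds at $(v_j,\theta_j)$ and $v_{j+1}$ is the corresponding residual. Let $\ell=\theta_0\cdots\theta_{k-1}\sigma(v)$. Then $c(v_k)=f_v(\ell)$, $f_{v_k}=f_v$ on $[0,\ell]$, and $\ell$ is a symmetry length of $f_v$.
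\end{enumerate}
\end{lemma}

\begin{proof}
(a) For composition down, this restates the definition. For composition up, let $x=f_v(\alpha)$ and $\beta=\theta\sigma=\sigma-\alpha$. By self-duality, $c(w)=c-x=f_v(\beta)$. Since $U(x,v^E)=w^{E-\alpha}$, the axiom says that
\[
f_v(\sigma-t)=x+f_w(\beta-t)\qquad\text{for each }t\in[0,\beta].
\]
By self-duality, the left side is $c-f_v(t)$ and the right side is $x+c(w)-f_w(t)=c-f_w(t)$.

(b) Repeated use of (a) gives $\sigma(v_k)=\ell$ and $f_{v_k}=f_v$ on $[0,\ell]$. Feasibility gives $c(v_k)=f_{v_k}(\ell)=f_v(\ell)$, and self-duality at $v_k$ gives the symmetry.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $L_0>L_1>L_2>\cdots$ be positive numbers with $L_{k+1}\ge L_k/2$ for each $k$. Let $f:[0,L_0]\to\R$ satisfy $0\le f(t)\le t$ for each $t$. If every $L_k$ is a symmetry length of $f$, then $f$ is linear.
\end{lemma}

\begin{proof}
Let $h(t)=f(t)-tf(L_0)/L_0$. Then $h(L_0)=0$ and $|h(t)|\le t$. The set $\Lambda\subseteq[0,L_0]$ of symmetry lengths of $h$ contains $0$ and every $L_k$. We show that $h=0$.

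\begin{claim}\label{cl:reflect}
Let $a,b\in\Lambda$ with $d=a-b>0$. Then
\begin{equation}\label{eq:period}
h(t+d)=h(t)+h(d)\qquad\text{for each }t\in[0,b].
\end{equation}
If moreover $a\le2b$, then $2b-a\in\Lambda$ and $2h(b)=h(a)+h(2b-a)$.
\end{claim}

\noindent\emph{Proof of Claim~\ref{cl:reflect}.}
For $t\in[0,b]$, we have $h(t+d)=h(a)-h(b-t)=h(a)-h(b)+h(t)$. Taking $t=0$ gives $h(d)=h(a)-h(b)$, and \eqref{eq:period} follows. Now suppose that $\ell=2b-a=b-d$ is nonnegative. For $t\in[0,\ell]$, \eqref{eq:period} gives
\[
h(\ell-t)=h(b-t)-h(d)=2h(b)-h(a)-h(t).
\]
Taking $t=0$ gives $h(\ell)=2h(b)-h(a)$, and the display then says that $\ell\in\Lambda$.
\hfill$\blacksquare$

\medskip
\noindent\textbf{Case 1}: $\Lambda\cap[\varepsilon,L_0]$ is infinite for some $\varepsilon>0$. If $\lim_kL_k>0$, take $\varepsilon$ to be this limit. Whether or not the limit is positive, we then have $L_k\le2\varepsilon$ for some $k$.

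There are $a>b\ge\varepsilon$ in $\Lambda$ with $d=a-b$ arbitrarily small. Write $t\in[0,\varepsilon]$ as $t=md+r$ with $m\in\mathbb{Z}_{\ge0}$ and $0\le r<d$. By \eqref{eq:period}, $h(t)=mh(d)+h(r)$, so
\[
\Big|h(t)-t\,\frac{h(d)}d\Big|=\Big|h(r)-r\,\frac{h(d)}d\Big|\le2d.
\]
Thus, on $[0,\varepsilon]$, $h$ is a limit of linear functions, and $h(t)=\lambda t$ there for some $\lambda$.

Suppose that $h(t)=\lambda t$ on $[0,L_k/2]$. Then $h(L_k)=2h(L_k/2)=\lambda L_k$, and symmetry gives $h(t)=\lambda t$ on $[0,L_k]$. If $k\ge1$, this interval contains $[0,L_{k-1}/2]$. By downward induction on $k$, $h$ is linear on $[0,L_0]$. Since $h(L_0)=0$, we get $h=0$.

\medskip
\noindent\textbf{Case 2}: $\Lambda\cap[\varepsilon,L_0]$ is finite for each $\varepsilon>0$. Then $L_k\to0$.

Suppose that $h$ does not vanish on $\Lambda$. Because $|h(t)|\le t$, the function $|h|$ attains a positive maximum $H$ on $\Lambda$, at finitely many points. Let $b$ be the largest of them. Then $0<b<L_0$, so $L_{k+1}\le b<L_k$ for some $k$. Since $L_k\le2b$, Claim~\ref{cl:reflect} applies with $a=L_k$, and
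\[
2H=2|h(b)|\le|h(L_k)|+|h(2b-L_k)|<H+H.
\]
This is a contradiction. Hence $h$ vanishes on $\Lambda$.

For $t\in(L_{k+1},L_k]$, we now have $h(t)=-h(L_k-t)$ with $L_k-t\le L_{k+1}$. Therefore $\sup_{[0,L_k]}|h|$ does not depend on $k$. It is at most $L_k$, which tends to $0$, so $h=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Only (ii) $\Rightarrow$ (i) needs proof. Starting from any $v_0=v$, use (ii) to choose successive ratios $\theta_k\in[1/2,1)$ and residuals $v_{k+1}$. By Lemma~\ref{lem:reduce}, the numbers $L_k=\sigma(v_k)$ are symmetry lengths of $f_v$. By Lemma~\ref{lem:rigid}, each coordinate of $f_v$ is linear.
\end{proof}

In particular, a feasible self-dual solution equals $P$ if each game has one reference worth $\alpha\in(0,\sigma)$ at which both composition axioms hold. Indeed, the two ratios are then $\alpha/\sigma$ and $1-\alpha/\sigma$, and one of them is at least $1/2$.

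\section{Composition at Prescribed Ratios}\label{sec:sets}

\subsection{The Threshold One Half}

We first show that the constant $1/2$ cannot be lowered. Grand-coalition continuity matters only when $\Theta$ approaches $1/2$ from below without reaching it.

\begin{theorem}\label{thm:threshold}
Let $\emptyset\ne\Theta\subseteq(0,1)$, and let $\Theta$-composition stand for either one of the two axioms. On $\Vb$:
\begin{enumerate}\itemsep0pt
\item[(a)] $P$ is the only feasible self-dual solution satisfying $\Theta$-composition if and only if $\Theta\cap[1/2,1)\ne\emptyset$.
\item[(b)] $P$ is the only feasible self-dual solution satisfying $\Theta$-composition and \emph{grand-coalition continuity} if and only if $\sup\Theta\ge1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
$(\Leftarrow)$ Theorem~\ref{thm:single} covers both parts when $\Theta$ meets $[1/2,1)$. In the remaining case of (b), there are $\theta_j\in\Theta$ with $\theta_j\to1/2$. By Lemma~\ref{lem:reduce}, for each $k\ge0$ and $t\in[0,1]$,
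\[
f_v(t\theta_j^k\sigma)+f_v((1-t)\theta_j^k\sigma)=f_v(\theta_j^k\sigma).
\]
Letting $j\to\infty$ shows that each $2^{-k}\sigma$ is a symmetry length of $f_v$. Lemma~\ref{lem:rigid} applies.

\medskip
\noindent$(\Rightarrow)$ Let $p\ge0$ satisfy $p(N)=1$ and $p\ne e_1$. Suppose that $g:[0,1]\to\R^N$ satisfies
\[
0\le g(t)\le p,\qquad \sum_{k\in N}g_k(t)=t,\qquad g(t)+g(1-t)=p,
\]
and that $g(t)=te_1$ whenever $t\le\theta$ for some $\theta\in\Theta$. Call $v$ \emph{exceptional} if $c(v)=\sigma(v)p$. Set $\varphi(v)=\sigma g(v(N)/\sigma)$ for exceptional games and $\varphi(v)=P(v)$ for all others. This solution is feasible and self-dual, and it differs from $P$.

Let $w$ be a $\theta$-residual of $v$ with $\theta\in\Theta$. Then $c(w)=\theta\sigma e_1$ if $v$ is exceptional, and $c(w)=\theta c(v)$ otherwise. In both cases, $w$ is not exceptional and $f_w=f_v$ on $[0,\theta\sigma]$. By Lemma~\ref{lem:reduce}, $\varphi$ satisfies both $\Theta$-composition axioms.

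If $\Theta\subseteq(0,1/2)$, take $p=(e_1+e_2)/2$, and let $g(t)$ be $te_1$ for $t<1/2$, $p/2$ for $t=1/2$, and $p-(1-t)e_1$ for $t>1/2$. This proves (a). If $\sup\Theta\le s<1/2$, take
\begin{equation}\label{eq:extremal}
p=2se_1+(1-2s)e_2,\qquad
g(t)=\begin{cases}te_1&\text{if }t\le s,\\ se_1+(t-s)e_2&\text{if }s\le t\le1-s,\\ p-(1-t)e_1&\text{if }t\ge1-s.\end{cases}
\end{equation}
All paths are then continuous and nondecreasing. This proves (b).
\end{proof}

\subsection{A Cantor--Talmud Rule}

The preceding examples treat one ray of stand-alone worths differently from its neighbors. We now construct a counterexample that satisfies the usual regularity and fairness axioms.

The Talmud rule \citep{am1985} is
\[
T_i(c,E)=\begin{cases}\min\{c_i/2,\lambda\}&\text{if }E\le\sigma/2,\\ c_i-\min\{c_i/2,\lambda\}&\text{if }E\ge\sigma/2,\end{cases}
\]
where $\sigma=\sum_kc_k$ and $\lambda\ge0$ makes the awards sum to $E$. The following properties of $T$ are standard \citep[see][]{thomson2003}. It is self-dual, continuous, and nondecreasing in $E$. It is \emph{anonymous} (it commutes with permutations of the players), \emph{homogeneous} (of degree one in $(c,E)$), and \emph{order preserving} (a larger claim receives a weakly larger award and bears a weakly larger loss). It is defined for every finite population and is \emph{consistent}: if $x=T(c,E)$ and $c(S)>0$, then $T(c_S,x(S))=x_S$.

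Fix $\rho\in(0,1/2)$. Let $K\subseteq[0,1]$ be the Cantor set with $K=\rho K\cup(1-\rho+\rho K)$. It contains $0$ and $1$, has Lebesgue measure zero, and satisfies $K=1-K$ and $K\cap[0,\rho^k]=\rho^kK$. A \emph{gap} is a connected component $(a,b)$ of $[0,1]\setminus K$. Define
\begin{equation}\label{eq:series}
T^\rho(c,E)=\sum_{\text{gaps }(a,b)}T\Big((b-a)c,\ \min\big\{\max\{E-a\sigma,0\},\,(b-a)\sigma\big\}\Big).
\end{equation}
In words, all claims are cut into tranches in the same proportions, with one tranche for each gap. The tranches are paid from left to right, and the Talmud rule is used within a tranche.

\begin{theorem}\label{thm:cantor}
For each $\rho\in(0,1/2)$, $T^\rho$ is a self-dual bankruptcy rule that satisfies $\Theta$-composition up and down for $\Theta=\{\rho,\rho^2,\dots\}$. It is continuous, grand-coalition monotonic, anonymous, homogeneous, order preserving, and consistent. If $c$ has two distinct positive coordinates, then $T^\rho(c,E)\ne P(c,E)$ for almost every $E\in[0,\sigma]$.
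\end{theorem}

\begin{proof}
The gaps to the left of $t\in K$ have total length $t$. Hence
\begin{align}
T^\rho(c,t\sigma)&=tc&&\text{if }t\in K,\label{eq:onK}\\
T^\rho(c,E)&=ac+T\big((b-a)c,\,E-a\sigma\big)&&\text{if $(a,b)$ is a gap and }a\sigma\le E\le b\sigma.\label{eq:ongap}
\end{align}
Feasibility follows. The terms of \eqref{eq:series} are continuous and bounded by $(b-a)c$, so the series converges locally uniformly and $T^\rho$ is continuous. Monotonicity, anonymity, homogeneity, and order preservation are inherited term by term.

\emph{Self-duality.} If $E/\sigma\in K$, use \eqref{eq:onK} and $K=1-K$. If $E/\sigma$ lies in a gap $(a,b)$, then $1-E/\sigma$ lies in the gap $(1-b,1-a)$. By self-duality of $T$,
\[
T^\rho(c,\sigma-E)=(1-b)c+T\big((b-a)c,b\sigma-E\big)=(1-a)c-T\big((b-a)c,E-a\sigma\big)=c-T^\rho(c,E).
\]

\emph{Composition.} Let $\theta=\rho^k$. By \eqref{eq:onK}, $T^\rho(c,\theta\sigma)=\theta c$. By Lemma~\ref{lem:reduce}, we need $T^\rho(\theta c,E)=T^\rho(c,E)$ for $E\le\theta\sigma$. If $E/\sigma\in K$, then $E/(\theta\sigma)\in K$, and both sides equal $Ec/\sigma$. If $E/\sigma$ lies in a gap $(a,b)$, then $E/(\theta\sigma)$ lies in the gap $(a/\theta,b/\theta)$, and both sides equal $ac+T((b-a)c,E-a\sigma)$.

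\emph{Consistency.} Let $x=T^\rho(c,E)$ and $c(S)>0$. If $E/\sigma=t\in K$, then $x(S)=tc(S)$ and \eqref{eq:onK} applies. Otherwise $x=ac+y$, where $y$ is the Talmud term in \eqref{eq:ongap}. Then $x(S)=ac(S)+y(S)\in[ac(S),bc(S)]$. By \eqref{eq:ongap} and consistency of $T$,
\[
T^\rho(c_S,x(S))=ac_S+T\big((b-a)c_S,y(S)\big)=ac_S+y_S=x_S.
\]

\emph{Comparison with $P$.} Suppose that $T(c,t\sigma)=tc$ with $0<t<1/2$. Then $tc_i=\lambda$ whenever $c_i>0$, so all positive claims are equal. By self-duality, the same conclusion holds for $1/2<t<1$. Thus, if two positive claims differ, \eqref{eq:ongap} shows that $T^\rho(c,E)=P(c,E)$ only when $E/\sigma$ belongs to $K$ or is the midpoint of a gap.
\end{proof}

\subsection{Continuous Solutions}

Theorem~\ref{thm:cantor} shows that lacunary sets are insufficient. For continuous bankruptcy rules, they are the only insufficient sets. In TU-games with three or more players, the two composition axioms give different answers. The reason is that $U$ preserves each proper coalition's surplus over its members' stand-alone worths, while $D$ erases it.

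\begin{theorem}\label{thm:cont}
Let $\emptyset\ne\Theta\subseteq(0,1)$. On $\Vb$:
\begin{enumerate}\itemsep0pt
\item[(a)] $P$ is the only continuous self-dual bankruptcy rule satisfying $\Theta$-composition up (equivalently, down) if and only if $\Theta$ is not lacunary.
\item[(b)] $P$ is the only continuous feasible self-dual solution satisfying $\Theta$-composition up if and only if $\Theta$ is not lacunary.
\item[(c)] Let $n\ge3$. Then $P$ is the only continuous feasible self-dual solution satisfying $\Theta$-composition down if and only if $\sup\Theta\ge1/2$.
\end{enumerate}
\end{theorem}

The main task is sufficiency in (a). Claim~\ref{cl:products} shows that, far enough down, products of ratios are spaced closely enough for Lemma~\ref{lem:rigid}. Every path therefore begins with a linear segment of fixed relative length. Claim~\ref{cl:onto} then shows that every path is that initial segment of some longer path.

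\begin{proof}
(a) For self-dual bankruptcy rules, the two axioms are equivalent by Lemma~\ref{lem:reduce}(a). Necessity follows from Theorem~\ref{thm:cantor}. For sufficiency, let $\Theta$ be non-lacunary and let $\varphi$ be a rule with the stated properties. Let $M$ be the set of products of one or more elements of $\Theta$, with repetition allowed.

\begin{claim}\label{cl:products}
There are $\mu_0>\mu_1>\cdots$ in $M$ with $\mu_{k+1}\ge\mu_k/2$ for each $k$.
\end{claim}

\noindent\emph{Proof of Claim~\ref{cl:products}.}
The multiplicative group generated by $\Theta$ is either dense in $(0,\infty)$ or generated by one number $\rho<1$. In the second case $\rho\ge1/2$, because $\Theta$ is not lacunary. In both cases the group contains some $q\in[1/2,1)$. Write $q=b/a$ with $a,b\in M$, and choose $m\ge1$ with $q^m\le a$. For integers $l\ge m$ and $0\le j\le m$, we have $a^lq^j=a^{l-j}b^j\in M$.

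Let $0<t\le a^m$, and choose $l\ge m$ with $a^{l+1}<t\le a^l$. Since $a^lq^m\le a^{l+1}$, the least $j\ge0$ with $a^lq^j<t$ satisfies $1\le j\le m$. For this $j$, we have $a^lq^j\ge qt\ge t/2$. So $M$ meets $[t/2,t)$. Start from $\mu_0=a^m$ and iterate.
\hfill$\blacksquare$

\medskip
By Lemma~\ref{lem:reduce}(b), each $\mu_k\sigma$ is a symmetry length of $\varphi(c,\cdot)$. By Lemma~\ref{lem:rigid}, $\varphi(c,\cdot)$ is linear on $[0,\mu_0\sigma]$. By Lemma~\ref{lem:reduce}(b) again, this restriction is the entire path of the claims vector $\varphi(c,\mu_0\sigma)$. The next claim therefore completes the proof of (a).

\begin{claim}\label{cl:onto}
Each $y\in\R^N_+\setminus\{0\}$ equals $\varphi(c,\mu_0c(N))$ for some $c\in\R^N_+\setminus\{0\}$.
\end{claim}

\noindent\emph{Proof of Claim~\ref{cl:onto}.}
Let $\Delta$ be the unit simplex in $\R^N$ and let $Y=y(N)$. For $p\in\Delta$, set $\gamma(p)=\varphi(Yp/\mu_0,Y)$. By continuity, the sets $A_i=\{p\in\Delta:\gamma_i(p)\ge y_i\}$ are closed. If $p$ vanishes outside $S$, then feasibility gives $\sum_{i\in S}\gamma_i(p)=Y\ge y(S)$, so $p\in\bigcup_{i\in S}A_i$. The lemma of \citet{kkm1929} states that closed sets with this covering property have a common point $p$. Then $\gamma(p)\ge y$, and both vectors sum to $Y$. Hence $\gamma(p)=y$.
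\hfill$\blacksquare$

\medskip
\noindent(b) Necessity again follows from Theorem~\ref{thm:cantor}. For sufficiency, fix $v\in\Vb$. For $c\in\R^N_+\setminus\{0\}$, define
\begin{equation}\label{eq:fiber}
v_c(S)=v(S)+\sum_{k\in S}\big(c_k-v(k)\big)\ \text{ for }S\ne N,\qquad v_c(N)=0.
\end{equation}
Then $F(c,E)=\varphi(v_c^E)$ is a continuous self-dual bankruptcy rule. It satisfies $\Theta$-composition up, because $U(x,v_c^E)=v_{c-x}^{E-x(N)}$. By (a), $F=P$. Hence $\varphi(v)=F(c(v),v(N))=P(v)$.

\medskip
\noindent(c) Sufficiency follows from Theorem~\ref{thm:threshold}(b). Suppose that $s=\sup\Theta<1/2$. Let
\[
\tau(t)=\begin{cases}(1-2s)t&\text{if }0\le t\le s,\\ s(1-2t)&\text{if }s\le t\le1-s,\\ (1-2s)(t-1)&\text{if }1-s\le t\le1,\end{cases}
\qquad
\eta(v)=\min\big\{1,\,|v(\{1,2\})-v(1)-v(2)|\big\}.
\]
Since $n\ge3$, $\eta(v)$ does not depend on $v(N)$. Define
\[
\varphi(v)=P(v)+\eta(v)\,\frac{v(1)v(2)}{\sigma}\,\tau\Big(\frac{v(N)}{\sigma}\Big)(e_1-e_2).
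\]
This solution is continuous and differs from $P$. It is self-dual because $\tau(1-t)=-\tau(t)$. The slopes of $\tau$ lie in $[-1,1]$ and $\tau(0)=\tau(1)=0$, so coordinate $i$ of each path is nondecreasing from $0$ to $v(i)$. Payoffs sum to $v(N)$, so $\varphi$ is feasible.

Let $w$ be the $\theta$-residual of $v$ for composition down, with $\theta\in\Theta$. Then $\eta(w)=0$, so $f_w$ is linear. Since $\theta\le s$, $f_v$ is also linear on $[0,\theta\sigma]$. The two paths agree at $\theta\sigma$, and hence on the whole interval. By Lemma~\ref{lem:reduce}, $\Theta$-composition down holds.
\end{proof}

\section{The Distance from Proportional Division}\label{sec:distance}

A ratio just below $1/2$ does not determine the solution, but it does keep a monotonic solution close to $P$. Let
\[
\delta(s)=\begin{cases}1/8&\text{if }s\le1/4,\\ s(1-2s)&\text{if }1/4\le s\le1/2,\\ 0&\text{if }s\ge1/2.\end{cases}
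\]

\begin{theorem}\label{thm:distance}
Let $\emptyset\ne\Theta\subseteq(0,1)$. Let $\varphi$ be a feasible self-dual solution on $\Vb$ that satisfies \emph{grand-coalition monotonicity} and $\Theta$-composition up or down. Then, for each $v\in\Vb$ and $i\in N$,
\[
|\varphi_i(v)-P_i(v)|\le\delta(\sup\Theta)\,\sigma(v).
\]
For each $n\ge2$, equality holds at some $v$ and $i$ for some such solution satisfying both composition axioms.
\end{theorem}

The bound does not reproduce itself when a path is cut down to its initial segment. We therefore pair it with a second inequality and show that the largest violations of the two must be zero.

\begin{proof}
Equality is trivial if $\sup\Theta\ge1/2$. Otherwise, take \eqref{eq:extremal} with $s=\max\{\sup\Theta,1/4\}$. In an exceptional game with $v(N)=s\sigma$, player~1 receives $s\sigma$, while $P_1(v)=2s^2\sigma$. The difference is $\delta(\sup\Theta)\sigma$.

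Since $\delta$ is continuous, it suffices to prove the bound with $\delta(\theta)$ for each $\theta\in\Theta$. By Theorem~\ref{thm:single}, we may assume that $\theta<1/2$. For $f:[0,1]\to\R$, write
\[
\bar f(t)=t-f(t),\qquad f^*(t)=f(\theta t)/\theta.
\]
Let $\mathcal F$ be the set of functions $f$ such that $f(0)=0$, both $f$ and $\bar f$ are nondecreasing, and each $\theta^k$ with $k\ge0$ is a symmetry length. This set is closed under both operations. By feasibility, monotonicity, and Lemma~\ref{lem:reduce}, it contains $t\mapsto\varphi_i(v^{t\sigma})/\sigma$.

The deviation $f(t)-tf(1)$ changes sign when $f$ is replaced by $\bar f$, and also when $t$ is replaced by $1-t$. It therefore suffices to bound it from above for $f\in\mathcal F$ and $t\le1/2$. For such $t$, we have $f(1)=2f(1/2)\ge2f(t)$ and $f(t)\le t$. Thus
\begin{equation}\label{eq:basic}
f(t)-tf(1)\le t(1-2t)\ \text{ for }t\le1/2,\qquad\text{and}\qquad f(1)\ge2\theta f^*(1).
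\end{equation}
As $t(1-2t)\le1/8$, this settles the case $\theta\le1/4$.

Now let $1/4<\theta<1/2$ and $\varepsilon=1-2\theta$. Define
\[
A(f,t)=f(t)-tf(1)-\theta\varepsilon,\qquad B(f,t)=f(t)-2\theta tf(1)-\varepsilon.
\]
Let $a$ and $b$ be the suprema of $\max\{A,0\}$ and $\max\{B,0\}$ over $\mathcal F\times[0,1]$. Both are finite. For $g\in\mathcal F$, we have $\bar g(1-z)=1-z-g(1)+g(z)$. Substituting gives
\begin{equation}\label{eq:dual}
A(\bar g,1-z)=A(g,z),\qquad B(\bar g,1-z)=g(z)-\varepsilon z-(\varepsilon+2\theta z)g(1).
\end{equation}

\begin{claim}\label{cl:a}
$a\le\theta b$.
\end{claim}

\noindent\emph{Proof of Claim~\ref{cl:a}.}
By \eqref{eq:dual}, we need only consider $t\le1/2$. If $\theta\le t\le1/2$, then $t(1-2t)\le\theta\varepsilon$, so $A(f,t)\le0$ by \eqref{eq:basic}. If $t=\theta y$ with $y\in[0,1]$, then \eqref{eq:basic} gives
\[
A(f,t)\le\theta f^*(y)-\theta y\cdot2\theta f^*(1)-\theta\varepsilon=\theta B(f^*,y)\le\theta b.
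\]
\hfill$\blacksquare$

\begin{claim}\label{cl:b}
$b\le\max\{a,\theta b\}$.
\end{claim}

\noindent\emph{Proof of Claim~\ref{cl:b}.}
If $t\le1-\theta$, then $B(f,t)=A(f,t)+\varepsilon(\theta+tf(1)-1)\le a$. Otherwise, write $t=1-z$ with $z=\theta y$ and $y\in[0,1]$. Let $g=\bar f$ and $u=g^*$. By \eqref{eq:basic} and \eqref{eq:dual},
\[
B(f,t)=g(z)-\varepsilon z-(\varepsilon+2\theta z)g(1)\le\theta\big[u(y)-\varepsilon y-(2\varepsilon+4\theta z)u(1)\big].
\]
Moreover, $u(1)\ge0$ and $(2\varepsilon+4\theta z)-(\varepsilon+2\theta y)=\varepsilon(1-2z)\ge0$. By \eqref{eq:dual}, the bracket is therefore at most $B(\bar u,1-y)\le b$.
\hfill$\blacksquare$

\medskip
The two claims give $b\le\theta b$. Hence $b=0$, and then $a=0$, which is the required bound.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For feasible self-dual solutions on the bankruptcy-type domain, we have identified the sets of ratios at which composition characterizes the proportional division value, with no continuity and under each of two continuity axioms. One ratio in $[1/2,1)$ always suffices. One ratio below $1/2$ never does, even together with continuity, anonymity, homogeneity, and consistency. For monotonic solutions, Theorem~\ref{thm:distance} measures exactly what is lost.

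Two questions remain open. The solution that attains the bound in Theorem~\ref{thm:distance} is discontinuous in the stand-alone worths, and we do not know the best bound for continuous bankruptcy rules when $\Theta$ is lacunary. Nor do we know which sets of ratios suffice when consistency is assumed in place of continuity.

\appendix
\section{The Role of Feasibility}\label{app:feas}

Theorem~3 of \citet{fknt} states that $P$ is the only solution on $\Vb$ satisfying reverse grand-coalition normalization, grand-coalition continuity, the \emph{strong inessential-game property} ($f_v(\sigma)=c$ for each $v$), and either \emph{limited} composition axiom. A limited axiom requires the composition equation only when the residual game lies in $\Vb$. Feasibility is not assumed.

\begin{proposition}
Let $n\ge3$ and $\emptyset\ne\Theta\subseteq(0,1)$. Restrict limited composition up to the reference worths $(1-\theta)\sigma$, or limited composition down to the reference worths $\theta\sigma$, with $\theta\in\Theta$. The characterization above remains true if and only if $1/2\in\Theta$.
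\end{proposition}

\begin{proof}
Sufficiency is due to \citet{fknt}, whose proofs for both axioms use only the reference worth $\sigma/2$. Suppose that $1/2\notin\Theta$. Set
\[
\varphi(v)=P(v)+\sin\big(2\pi v(N)/\sigma\big)(e_2-e_3)\quad\text{if }c(v)=\sigma e_1,
\]
and $\varphi(v)=P(v)$ otherwise. The three other axioms hold. If $c(v)=\sigma e_1$, then players $2$ and $3$ receive nonzero payoffs of opposite signs at each permitted reference worth. Both residual games then have a negative stand-alone worth, so composition requires nothing. For any other game, the residual games have stand-alone worths $\theta c(v)$, and all games involved are solved by $P$.
\end{proof}

\section{The General Domain}\label{app:general}

Theorem~2 of \citet{fknt} concerns $\mathcal V=\{v:\sigma(v)\ne0\}$, where paths are defined on all of $\R$. There, self-duality is replaced by \emph{grand-coalition normalization}: $f_v(E-\sigma)=f_v(E)-c$ for each $v$ and $E$. For an efficient solution on $\mathcal V$ and $\theta\in\R\setminus\{0\}$, define composition at $(v,\theta)$ and the $\theta$-residual as before, with $E$ now ranging over $\R$. On this domain there is no threshold.

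\begin{proposition}
Let $\emptyset\ne\Theta\subseteq\R\setminus\{0\}$. On $\mathcal V$, efficiency, grand-coalition normalization, the strong inessential-game property, grand-coalition continuity, and either $\Theta$-composition axiom characterize $P$ if and only if $\Theta\not\subseteq\{-1,1\}$.
\end{proposition}

\begin{proof}
$(\Leftarrow)$ The value $P$ satisfies the axioms. Conversely, let $\varphi$ satisfy them, and fix $\theta\in\Theta\setminus\{-1,1\}$. The axioms give $f_v(m\sigma)=mc$ for each integer $m$. Let
\[
\Pi_v=\{p\in\R:\ f_v(t+p)-f_v(t)\text{ does not depend on }t\}.
\]
This is a closed subgroup of $\R$ that contains $\sigma(v)$, so it is cyclic or equal to $\R$.

Let $w$ be the $\theta$-residual of $v$. Under composition down, $f_w=f_v$. Under composition up, $f_w(t)=f_v(t+\alpha)-f_v(\alpha)$. Then $\Pi_w=\Pi_v$, and this group contains $\sigma(v)-\sigma(w)=\alpha$, so again $f_w=f_v$. By iteration, $\theta^k\sigma(v)\in\Pi_v$ for each $k\ge0$.

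If $\Pi_v$ is cyclic, some nonzero integer $m$ therefore has $m\theta^k\in\mathbb Z$ for all $k\ge0$. This forces $\theta\in\mathbb Z$, so $|\theta|\ge2$. Define $w_y$ as in \eqref{eq:fiber} for each $y\in\R^N$ with $y(N)\ne0$. Since $\theta$ is an integer, the $\theta$-residual of $w_y$ is $w_{\theta y}$; for composition down, this uses that $w$ is additive on proper coalitions. Taking $y=\theta^{-k}c(w)$ shows that $w_y$ has the same path as $w$. Hence $\theta^{-k}\sigma(w)\in\Pi_v$ for each $k\ge0$, which is impossible in a cyclic group. So $\Pi_v=\R$. Then $f_v$ is additive and continuous, hence linear, and $\varphi=P$.

\medskip
\noindent$(\Rightarrow)$ Let $\varphi(v)=P(v)+\sigma\sin(2\pi v(N)/\sigma)(e_1-e_2)$. This solution satisfies the first four axioms, and its path depends only on $c$ and is unchanged when $c$ is replaced by $-c$. For $\theta=\pm1$, the reference worth is an integer multiple of $\sigma$, and the residual has stand-alone worths $\pm c$. Thus the residual has the same path as $v$. This gives composition down and, with grand-coalition normalization, composition up.
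\end{proof}

\end{document}
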